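# Hearing the Shape of a Mechanism: When the DP-Spectrum Determines the Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Black-box privacy estimators measure the *DP-spectrum* of a mechanism: for each pair of neighboring databases, the optimal δ as a function of ε. Lu, Magdon-Ismail, Wei and Zikas propose to verify an implementation by checking that its spectrum matches that of the specification. We ask what such a match proves. Can two different mechanisms have the same spectrum?**

In general they can. We exhibit two inequivalent pure-DP noise distributions whose spectra agree at every shift. We then show that several large families of noise have no such twins, in any dimension. Suppose the noise has independent log-concave coordinates with full support, or has an arbitrary density that is positive exactly on a symmetric convex body. Then *every* mechanism with its spectrum, on any output space, is the specified mechanism up to lossless post-processing. For Laplace and Gaussian noise, arbitrarily small shifts suffice.

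For log-concave noise defined by a norm, including every $K$-norm mechanism, we prove the same conclusion against implementations that add unknown noise and leak arbitrary information about it. This follows from a sharp isoperimetric inequality for spectra. We also show that sufficiently regular log-concave noise of any shape is determined among all noise distributions.

## I. Introduction

A differentially private (DP) mechanism is analyzed on paper and then implemented in code, and the two can disagree. The estimator of Lu, Magdon-Ismail, Wei and Zikas [1] offers a way to compare them without reading the code. Given neighboring databases $D,D'$, it estimates the smallest $\delta_{D,D'}(\varepsilon)$ for which the two output distributions satisfy the DP inequality. As an application, [1] lays this estimated *DP-spectrum* over the analytic spectrum of the Laplace or Gaussian mechanism, and takes a match as evidence that the implementation is right.

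A single curve is weak evidence. Suppose that a counting mechanism adds Laplace noise to the *parity* of the count. It has exactly the Laplace curve at every neighboring pair, and it is useless for counting. The estimator, however, can be run on any pair we like. For a sum query with rows in $\mathbb R^d$, inserting a row $t$ shifts the answer by $t$, so we get one curve for every answer and every shift. In the spirit of Kac [2], we ask:

*Do these curves determine the mechanism?*

Each curve describes only two output distributions. The accuracy of a mechanism, and the success of a reconstruction attack against it, depend on many output distributions at once. So a positive answer says that pairwise measurements fix quantities that are not pairwise. Such an answer has three aspects.

*The noise* is the specification we want to recognize. We consider mechanisms that add noise with a density $f$ to the query answer.

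*The competitors* are the implementations we want to rule out. They may add the wrong noise. They may also leak information about the noise, for example through their running time [3]. At worst, they are arbitrary randomized functions of the query answer.

*The range* is the size of the shifts we test. With unbounded rows, every shift comes from a neighboring pair. With bounded rows, large shifts correspond to groups of rows.

### A. Our Contributions

We first show that the answer is negative in general (Theorem 1). There are inequivalent pure-DP noise distributions on the line with identical spectra. There is also a log-concave noise that cannot be recognized from shifts of size at most one.

We then prove two results against arbitrary competitors. Noise with independent, fully supported, log-concave coordinates is determined by its spectrum (Theorem 2). The main step is a product lemma: the spectrum detects any interaction between two coordinates, although an interaction involves four databases. For Laplace and Gaussian noise, any positive range suffices. Bounded noise is also determined, whatever its shape, if its support is a symmetric convex body (Theorem 3). This covers symmetrically truncated Laplace and Gaussian noise.

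Our main technical result concerns densities $e^{-w(\|x\|)}$, for any norm and a convex increasing $w$. These include the $K$-norm mechanisms [4]. We define the *overlap volume* of a mechanism as the integral of $1-\delta(0)$ over all shifts. Among additive mechanisms with leakage that have the right spectrum at small shifts, the specification minimizes this volume, and only its copies attain the minimum (Theorem 4). Thus the small shifts and one further number identify the noise, and also prove that the leakage is harmless.

Finally, regular log-concave noise of any shape is determined among all noise distributions, from small shifts alone (Theorem 5). In Section VII we deduce that finitely many approximate measurements give an approximate conclusion.

We do not prove the statement that would contain Theorems 2 and 5 and the rigidity part of Theorem 4 when all shifts are tested: that every fully supported log-concave noise is determined among all mechanisms. It remains open.

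## II. Related Work

We group the closest work by method. Table I summarizes the comparison.

**Privacy curves.** The spectrum is also called the privacy profile [5], and it is equivalent to the trade-off function of [6]. Recent estimators and auditors measure it from samples [1], [7], [8]. Canonical noise distributions [9], [10] go in the other direction and construct a noise that attains a prescribed curve. In one dimension, a symmetric log-concave noise can be read off from its curves [6], [10]. These works do not ask whether a multivariate mechanism is the only one with its curves.

**Comparison of experiments.** For two databases, Blackwell's theorem says that the spectrum determines the mechanism up to post-processing [11], [6]. For monotone likelihood ratio families, comparison reduces to pairs in the theory of Lehmann and Torgersen [12], [13]. We regard our one-dimensional Lemma 2 as essentially part of that theory. Our direct proof uses equality in the triangle inequality, a standard device for uniqueness of $\ell_1$-embeddings [14]. The Gaussian case is close to Le Cam's theory of Gaussian shifts [15], and we claim no novelty for it. To our knowledge, the product lemma and Theorems 3–5 are new.

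**Geometric inverse problems.** For uniform noise on a set, the spectrum is equivalent to the set's normalized covariogram. The covariogram determines a planar convex body among convex bodies, up to translation and reflection [16], and this fails in dimension four [17]. Theorem 3 extends the classical Brunn–Minkowski argument for symmetric bodies. Theorem 1(a) uses the standard construction of sets with equal difference multisets [18]. Theorem 4 uses rearrangement in the manner of Talenti [19] and Alvino et al. [20]. Theorem 5 builds on the moment measure theorem [21], which compares two densities already known to be log-concave.

| | Noise | Competitors |
|---|---|---|
| Blackwell [11] | Any, two databases only | Arbitrary |
| Monotone experiments [12], [13] | Log-concave, $d=1$ | Arbitrary |
| Covariogram [16] | Uniform on a convex body, $d=2$ | Uniform on convex bodies |
| Moment measures [21] | Continuous log-concave, any $d$ | Continuous log-concave noise |
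| **Theorem 2** | Positive log-concave product, any $d$ | Arbitrary |
| **Theorem 3** | Any shape on a symmetric convex body, any $d$ | Arbitrary |
| **Theorem 4** | $e^{-w(\Vert x\Vert)}$, any norm, any $d$ | Any noise, with leakage |
| **Theorem 5** | Regular log-concave, any $d$ | Any noise |

TABLE I: Uniqueness results, and the competitors that each rules out.

## III. Preliminaries

We fix the model and recall the results from statistics and geometry that we use.

### A. Mechanisms and Their Spectra

Throughout, a mechanism sees the database only through a query answer $\theta\in\mathbb R^d$.

**Definition 1 (Mechanism).** *A mechanism $\mathcal M$ is a family $(P_\theta)_{\theta\in\mathbb R^d}$ of distributions on a measurable output space. It is* leaky additive *if $\mathcal M(\theta)=(\theta+N,Z)$, where the joint law of the noise $N$ and the leakage $Z$ does not depend on $\theta$. It is* additive *if $Z$ is constant. For a density $f$, we write $\mathcal A_f(\theta)=\theta+X$ with $X\sim f$.*

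A density is *positive log-concave* if $f=e^{-\psi}$ for a finite convex function $\psi$. Such a density decays at least exponentially. We write $|A|$ for Lebesgue measure, and $\mathbb E[U;B]$ for $\mathbb E[U\mathbf 1_B]$.

**Definition 2 (DP-Spectrum).** *The spectrum of $\mathcal M$ at the ordered pair $(\theta,\theta')$ is*
$$\delta_{\theta,\theta'}(\varepsilon)=\sup_S\ \big(P_\theta(S)-e^\varepsilon P_{\theta'}(S)\big),\qquad \varepsilon\ge0 .$$

The following standard lemma lists what we will read from a spectrum.

**Lemma 1.** *Let $p,p'$ be densities of $P_\theta,P_{\theta'}$ with respect to a common measure. The curves $\delta_{\theta,\theta'}$ and $\delta_{\theta',\theta}$ determine:*

1. *$\int|ap-bp'|$ for all $a,b>0$;*
2. *$P_\theta[p'>0]$;*
3. *the law of $p'/p$ under $P_\theta$, and hence the affinity $\int\sqrt{pp'}$.*

*Proof.* Let $C(\lambda)=\int(p-\lambda p')_+$. It equals $\delta_{\theta,\theta'}(\ln\lambda)$ for $\lambda\ge1$, and $1-\lambda+\lambda\,\delta_{\theta',\theta}(-\ln\lambda)$ for $0<\lambda<1$. We have $\int|ap-bp'|=2aC(b/a)-a+b$ and $C(\infty)=P_\theta[p'=0]$. Finally, $C(\lambda)-C(\infty)=\mathbb E_{\theta'}(p/p'-\lambda)_+$ determines the law of $p/p'$ under $P_{\theta'}$. Exchanging $\theta$ and $\theta'$ gives item 3. □

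### B. Sufficient Statistics

Re-encoding the output, or appending independent randomness, does not change a spectrum. So we can only hope to identify a mechanism in the following sense.

**Definition 3 (Copy).** *$\mathcal M$ is a* copy *of $\mathcal A_f$ if it has a sufficient statistic $T$ such that $T(\mathcal M(\theta))$ is distributed as $\theta+X$ for every $\theta$.*

On a standard Borel output space, a copy and $\mathcal A_f$ are post-processings of each other. They therefore allow exactly the same estimators and the same attacks.

We use the theorem of Halmos and Savage [22]. For a dominated family, $T$ is sufficient if and only if it is sufficient for every pair, and if and only if the densities factor as $k_\theta(T(o))\,h(o)$. In particular, for positive $f$, being a copy means that
$$T\sim f\ \text{ under }P_0,\qquad \frac{dP_\theta}{dP_0}=\frac{f(T-\theta)}{f(T)}\quad\text{for all }\theta. \tag{1}$$

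### C. Tools from Geometry

Let $\|\cdot\|$ be a norm with unit ball $K$ and dual norm $\|\cdot\|_*$. The anisotropic perimeter $\mathrm{Per}_K(E)$ is the integral, over the reduced boundary of $E$, of the dual norm of the unit normal.

**Fact 1 (Wulff inequality and coarea formula** [23], [20]**).** *If $0<|E|<\infty$, then $\mathrm{Per}_K(E)\ge d\,|K|^{1/d}|E|^{(d-1)/d}$. If $0\le g\in W^{1,1}(\mathbb R^d)$ and $a>0$, then*
$$\int_{\{g<a\}}\|\nabla g\|_*=\int_0^a\mathrm{Per}_K(\{g>b\})\,\mathrm db .$$

**Fact 2 (Brunn–Minkowski** [24]**).** *A convex body $C$ satisfies $|C-C|\ge2^d|C|$, with equality only if $C$ has a center of symmetry.*

**Fact 3 (Uniqueness for moment measures** [21]**).** *Let $X\sim e^{-\psi}$ and $Y\sim e^{-\varphi}$ be positive log-concave. If $\nabla\psi(X)$ and $\nabla\varphi(Y)$ have the same law, then $\varphi$ is a translate of $\psi$.*

## IV. Spectral Rigidity: Motivation and Definition

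We first define a perfect match of spectra, and show that it does not identify a mechanism in general.

**Definition 4 (Isospectral Mechanisms).** *Two mechanisms are* $\Delta$-isospectral *if their spectra agree at every ordered pair with $\|\theta-\theta'\|_\infty\le\Delta$. They are* isospectral *if this holds for every $\Delta$.*

**Theorem 1** (Proof in Appendix A)**.**

*(a) For every $\varepsilon>0$ there are positive densities $g_+,g_-$ on $\mathbb R$ whose additive mechanisms are $\varepsilon$-DP for rows in $[-1,1]$ and are isospectral, but are not copies of each other. This remains so if one noise is reflected.*

*(b) There are a positive log-concave $f$ on $\mathbb R$ and a leaky additive mechanism that is $1$-isospectral with $\mathcal A_f$ but is not a copy of it.*

*(c) Uniform noise on a triangle $A\subset\mathbb R^2$ and uniform noise on $-A$ give isospectral mechanisms that are not copies of each other.*

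Parts (a), (b) and (c) show, respectively, the role of log-concavity, of the range, and of the support in what follows. Part (c) is well known for covariograms.

**Definition 5 (Rigidity).** *A density $f$ is* rigid *in a class of mechanisms if every member of the class that is isospectral with $\mathcal A_f$ is a copy of $\mathcal A_f$.*

In each of our three classes, rigidity is preserved by invertible linear changes of coordinates.

## V. Rigidity Against Arbitrary Mechanisms

We start with one dimension, pass to independent coordinates, and then treat bounded noise.

### A. One-Dimensional Noise

For log-concave noise, suitably rescaled output distributions lie on a geodesic in $L^1$. The spectrum records this fact, and it constrains the likelihood function of almost every individual output.

**Lemma 2.** *Every positive log-concave density $f=e^{-\psi}$ on $\mathbb R$ is rigid among all mechanisms.*

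*Proof.* Let $\mathcal M$ be isospectral with $\mathcal A_f$. By Lemma 1, the $P_\theta$ are mutually absolutely continuous. Put $p_\theta=dP_\theta/dP_0$.

For fixed $x$ and $y$, the ratio $f(x-\theta)/f(y-\theta)$ is monotone in $\theta$, because $\psi$ is convex. Hence, for $a<b<c$, the functions $u_\theta=f(\cdot-\theta)/f(y-\theta)$ satisfy
$$\|u_a-u_b\|_1+\|u_b-u_c\|_1=\|u_a-u_c\|_1 .$$
By Lemma 1, the same equality holds in $L^1(P_0)$ for $u_\theta=p_\theta/f(y-\theta)$. It forces $u_b$ to lie between $u_a$ and $u_c$ almost surely.

Apply this to all rational $a,b,c,y$. For almost every output $o$, the function
$$h_y(\theta)=\ln p_\theta(o)+\psi(y-\theta),\qquad\theta\in\mathbb Q,$$
is then monotone for every rational $y$. By continuity in $y$, it is monotone for every real $y$.

Let $Y_\uparrow$ and $Y_\downarrow$ be the sets of $y$ for which $h_y$ is nondecreasing and nonincreasing, respectively. They are closed and cover $\mathbb R$. For $y<y'$, the difference $h_y-h_{y'}$ is nondecreasing, so $Y_\uparrow$ is closed downward.

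If $Y_\uparrow=\mathbb R$, then $h_n(n)\ge h_n(0)$ gives $p_n(o)\ge f(0)/f(n)$ for all $n\ge1$. By Markov's inequality, this event has probability zero. The event $Y_\downarrow=\mathbb R$ is null for the same reason. So $T(o)=\max Y_\uparrow$ is almost surely finite. It is measurable, and it lies in both sets. Thus $h_T$ is constant, which gives the formula in (1) for rational $\theta$.

It remains to find the law of $T$. Given $y_0$, choose rationals $a<b$ such that all minimizers of $\psi$ lie strictly between $y_0-b$ and $y_0-a$. The function $L(y)=f(y-b)/f(y-a)$ is nondecreasing, and it is strictly increasing near $y_0$. By Lemma 1, the law of $L(T)=dP_b/dP_a$ under $P_a$ is the law of $L(a+X)$. So, near $y_0$, the statistic $T$ has density $f(y-a)$ under $P_a$, and therefore density $f(y)$ under $P_0$.

Finally, both sides of the formula in (1) are continuous in $\theta$ as elements of $L^1(P_0)$. It therefore extends to real $\theta$. □

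### B. Independent Coordinates

Lemma 2 recovers a noisy coordinate along each axis-parallel line. The difficulty is that the recovered statistic could change from one line to the next. The following lemma rules this out.

**Lemma 3 (Products).** *Let $f_1,f_2$ be positive log-concave densities on $\mathbb R^{d_1},\mathbb R^{d_2}$. If both are rigid among all mechanisms, then so is $f=f_1\otimes f_2$. The same holds among leaky additive mechanisms.*

*Proof.* Let $\mathcal M$ be in the class and isospectral with $\mathcal A_f$. Fix a base point $\theta$. The slice $s\mapsto\mathcal M(\theta+(s,0))$ is isospectral with $\mathcal A_{f_1}$. It belongs to the same class, since in the leaky additive case the second block of the output can be counted as leakage.

By (1), applied to both slices, there are statistics with $X_i\sim f_i$ under $P_\theta$ and
$$\frac{dP_{\theta+(s,0)}}{dP_\theta}=\frac{f_1(X_1-s)}{f_1(X_1)},\qquad \frac{dP_{\theta+(0,t)}}{dP_\theta}=\frac{f_2(X_2-t)}{f_2(X_2)} .$$

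**Claim 1.** *$X_1$ and $X_2$ are independent under $P_\theta$.*

*Proof of Claim 1.* Let $k^i_s(x)=\sqrt{f_i(x-s)/f_i(x)}$. The affinity of $P_{\theta+(s,0)}$ and $P_{\theta+(0,t)}$ is $\mathbb E_\theta[k^1_s(X_1)k^2_t(X_2)]$. By Lemma 1, it has the same value as for $\mathcal A_f$, where it factors. Hence
$$\mathrm{Cov}_\theta\big(k^1_s(X_1),\,k^2_t(X_2)\big)=0\qquad\text{for all }s,t. \tag{2}$$

The functions $k^i_s$ span a dense subspace of $L^2(f_i)$. Indeed, if $h$ is orthogonal to all of them, then $h\sqrt{f_i}$ is orthogonal to every translate of $\sqrt{f_i}$. The Fourier transform of $\sqrt{f_i}$ is real-analytic, so it is nonzero almost everywhere. Thus $h=0$.

So (2) extends to all square-integrable functions of $X_1$ and of $X_2$, which is independence. □

Now write $p_{ij}$ for the density at $\theta+(is,jt)$, where $i,j\in\{0,1\}$.

**Claim 2.** *$p_{11}p_{00}=p_{10}p_{01}$ almost everywhere.*

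*Proof of Claim 2.* Let
$$U=\ln\frac{p_{11}}{p_{01}}+\ln\frac{p_{11}}{p_{10}},\qquad V=\ln\frac{p_{11}}{p_{00}},\qquad W=U-V .$$
Claim 1 at the corner $11$ shows that the two terms of $U$ are independent under $P_{11}$. Each term, and also $V$, has the same law as for $\mathcal A_f$. For $\mathcal A_f$ the two terms are independent and $U=V$. Hence $U$ and $V$ have the same law under $P_{11}$.

Claim 1 at the corner $00$ gives
$$\mathbb E_{11}e^{-W}=\mathbb E_{00}\Big[\frac{p_{10}}{p_{00}}\cdot\frac{p_{01}}{p_{00}}\Big]=1 .$$

We next show that $\mathbb E_{11}W=0$, using an observation of Simons [25]. Let $\tau_n$ denote clipping to $[-n,n]$. The variable $\tau_n(U)-\tau_n(V)$ has mean zero, and its positive and negative parts increase to those of $W$. So $\mathbb E W_+=\mathbb E W_-\le\mathbb E e^{-W}=1$.

Thus the nonnegative variable $e^{-W}-1+W$ has mean zero, and $W=0$. □

Take $\theta=0$ and $T=(X_1,X_2)$. The two claims are the two parts of (1). □

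**Theorem 2 (Rigidity of Product Noise).** *Every product of positive log-concave densities on $\mathbb R$ is rigid among all mechanisms. If the coordinates are i.i.d. Laplace or i.i.d. Gaussian, then for every $\Delta>0$, every $\Delta$-isospectral mechanism is already a copy.*

*Proof.* The first statement follows from Lemmas 2 and 3 by induction on $d$. The second is proved in Appendix B. □

### C. Bounded Noise

With bounded noise, each output rules out most query answers. We show that the answers it allows form a translate of the support, and that the center of this translate is the noisy answer.

**Theorem 3 (Rigidity of Bounded Noise).** *Let $K=-K$ be a convex body. Every density $f$ that is positive almost everywhere on $K$ and zero outside $K$ is rigid among all mechanisms.*

*Proof.* Let $\mathcal M$ be isospectral with $\mathcal A_f$. By Lemma 1, $\theta\mapsto P_\theta$ is uniformly continuous in total variation. So the family is dominated by a countable mixture $\mu$ of its members. It has jointly measurable densities $p_\theta(o)$, obtained as limits along sufficiently fine grids in $\theta$.

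Let $A(o)=\{\theta:p_\theta(o)>0\}$. Lemma 1 gives
$$P_\theta[\theta'\in A]=\Pr[\theta'-\theta-X\in K]. \tag{3}$$

The right side is zero when $\theta'-\theta\notin2K$. By Fubini's theorem, for $\mu$-almost every $o$, almost every pair of points of $A(o)$ has its difference in $2K$. This then holds for every pair of density points of $A(o)$. If $|A(o)|>0$, their closed convex hull $C$ satisfies $C-C\subseteq2K$, and Fact 2 gives
$$|A(o)|\le|C|\le2^{-d}|C-C|\le|K| .$$

On the other hand, integrating (3) over $\theta'$ gives $\mathbb E_\theta|A|=|K|$. So all these inequalities are almost surely equalities. By Fact 2, $A(o)=T(o)+K$ up to a null set, where $T(o)$ is the centroid of $A(o)$.

Equation (3) now says that the law of $T$ under $P_\theta$ and the law of $\theta+X$ have the same convolution with $\mathbf 1_K$. The Fourier transform of $\mathbf 1_K$ is nonzero on a dense set. Hence the two laws are equal.

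It remains to prove that $T$ is sufficient. Fix $\theta,\theta'$, and let $\eta=p_\theta/(p_\theta+p_{\theta'})$. Take expectations under $(P_\theta+P_{\theta'})/2$. The affinity of the pair is $2\,\mathbb E\sqrt{\eta(1-\eta)}$. After applying $T$, it is the same expression with $\mathbb E[\eta\mid T]$ in place of $\eta$. Both values equal the affinity for $\mathcal A_f$. By strict concavity, $\eta$ is a function of $T$. So $T$ is sufficient for every pair, and hence sufficient. □

## VI. Correlated Noise with Full Support

For general log-concave noise, the restriction to a line need not have monotone likelihood ratios, and there is no boundary to locate. We use instead the limit of the spectrum at small shifts, which determines the law of the score.

**Lemma 4** (Proof in Appendix C)**.** *Let $f=e^{-\psi}$ be positive log-concave with $\mathbb E|\nabla\psi(X)|^2<\infty$. Let $\mathcal M(\theta)=(\theta+N,Z)$ be $\Delta$-isospectral with $\mathcal A_f$ for some $\Delta>0$. Then, for almost every $z$, the law of $N$ given $Z=z$ has an almost everywhere positive density $g_z\in W^{1,1}(\mathbb R^d)$. Moreover, the score*
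$$S=-\nabla g_Z(N)/g_Z(N)$$
*has the law of $\nabla\psi(X)$.*

### A. Noise Defined by a Norm

We combine the score with one global quantity.

**Definition 6 (Overlap Volume).** *The overlap volume of a leaky additive mechanism is*
$$\mathcal V(\mathcal M)=\int_{\mathbb R^d}\big(1-\delta_{0,t}(0)\big)\,\mathrm dt .$$

Informally, the score measures the perimeters of the level sets of the noise, and $\mathcal V$ measures their volumes. The next theorem is the resulting isoperimetric inequality.

**Theorem 4 (Isoperimetry for Spectra).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $w:[0,\infty)\to\mathbb R$ be convex and strictly increasing. Suppose that $f(x)=e^{-w(\|x\|)}$ is a density with $\mathbb E\,w'(\|X\|)^2<\infty$. If $\mathcal M(\theta)=(\theta+N,Z)$ is $\Delta$-isospectral with $\mathcal A_f$ for some $\Delta>0$, then*
$$\mathcal V(\mathcal M)\ \ge\ \mathcal V(\mathcal A_f).$$
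*Equality holds if and only if $N=c(Z)+X$ for a function $c$ and some $X\sim f$ independent of $Z$. In particular, $f$ is rigid among leaky additive mechanisms.*

*Proof.* Rescale the norm so that its unit ball has volume one. Let $R_0=\|X\|$, which has density $\pi_0(r)=d\,r^{d-1}e^{-w(r)}$. The gradient of a norm has dual norm one almost everywhere. So Lemma 4 shows that $\sigma=\|S\|_*$ has the law of $\sigma_0=w'(R_0)$.

In particular, $\sigma>0$ almost surely. A Sobolev function has zero gradient almost everywhere on each set where it is constant. Hence, for almost every $z$, every set $\{g_z=b\}$ is null. For $b,r>0$, define
$$r_z(b)=|\{g_z>b\}|^{1/d},\qquad g_z^*(r)=\inf\{b:r_z(b)\le r\}.$$
The function $r_z$ is continuous, and $g_z^*$ is positive and strictly decreasing, with $g_z^*(r)\le r^{-d}$. The function $g_z^*(\|x\|)$ is equimeasurable with $g_z$, and $r_z(b)>r$ holds exactly when $b<g_z^*(r)$.

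Let $R=r_Z(g_Z(N))$, the volume radius of the level set through $N$. Given $Z=z$, it has density $d\,r^{d-1}g_z^*(r)$. Its unconditional density is
$$\pi(r)=d\,r^{d-1}\,\mathbb E\,g_Z^*(r).$$
This is locally bounded above and below on $(0,\infty)$.

**Claim 3.** *We have $\mathcal V(\mathcal M)=2\,\mathbb ER^d$. Moreover, for every $r>0$,*
$$\mathbb E[\sigma;R>r]\ \ge\ \pi(r)+(d-1)\,\mathbb E[1/R;\,R>r]. \tag{4}$$
*For $\mathcal A_f$ we have $R=R_0$, and (4) is an equality.*

*Proof of Claim 3.* Since ties have measure zero,
$$\mathcal V(\mathcal M)=\mathbb E\iint\min(g_Z(x),g_Z(y))\,\mathrm dx\,\mathrm dy=2\,\mathbb E\int g_Z(x)\,\big|\{g_Z>g_Z(x)\}\big|\,\mathrm dx=2\,\mathbb ER^d .$$
Next, fix $z$. Fact 1 gives
$$\begin{aligned}
\mathbb E[\sigma;R>r\mid Z=z]&=\int_{\{g_z<g_z^*(r)\}}\|\nabla g_z\|_*\\
&\ge\int_0^{g_z^*(r)}d\,r_z(b)^{d-1}\,\mathrm db\\
&=d\,r^{d-1}g_z^*(r)+d(d-1)\int_r^\infty s^{d-2}g_z^*(s)\,\mathrm ds .
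\end{aligned}\tag{5}$$
The last step writes $r_z(b)^{d-1}=r^{d-1}+\int_r^{r_z(b)}(d-1)s^{d-2}\,\mathrm ds$ and exchanges the integrals. Averaging over $z$ proves (4). For $\mathcal A_f$, equality follows by integrating $\int_r^\infty w'\pi_0$ by parts. □

The spectrum does not tell us how $\sigma$ and $R$ are coupled. The next claim shows that the increasing coupling, which $\mathcal A_f$ has because $w$ is convex, is extremal.

**Claim 4.** *$\mathbb ER^d\ge\mathbb ER_0^d$, with equality only if $R$ has the law of $R_0$.*

*Proof of Claim 4.* For $u\in(0,1)$, define $q(u)$ and $q_0(u)$ by
$$\Pr[R>q(u)]=\Pr[R_0>q_0(u)]=u .$$
Both functions are locally Lipschitz and decrease from $\infty$ to $0$. Almost everywhere, $q'=-1/\pi(q)$ and $q_0'=-1/\pi_0(q_0)$.

The variables $\sigma$ and $\sigma_0$ have the same law, and $\sigma_0$ is a nondecreasing function of $R_0$. Therefore
$$\mathbb E[\sigma;R>q(u)]\le\mathbb E[\sigma_0;R_0>q_0(u)]. \tag{6}$$
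Put $H(u)=\int_0^u(1/q-1/q_0)$. Combining (6) with Claim 3 gives
$$\pi(q(u))+(d-1)H(u)\le\pi_0(q_0(u)). \tag{7}$$

We show that $H\le0$. Otherwise, since $H(0)=0$, there is a point $u_1$ with $H(u_1)>0$ and $H'(u_1)>0$. The latter means that $\kappa=q_0(u_1)-q(u_1)>0$.

As long as $H$ stays positive to the right of $u_1$, inequality (7) gives $q'\le q_0'$ almost everywhere. Then $q\le q_0-\kappa$, so $H$ keeps increasing. Consequently $q\le q_0-\kappa$ on all of $[u_1,1)$. This is impossible, because $q>0$ and $q_0(u)\to0$ as $u\to1$.

The decreasing function $q_0^{d+1}$ is a positive mixture of indicators of intervals $(0,u)$. So $H\le0$ implies
$$\int_0^1q_0^{d+1}/q\ \le\ \int_0^1q_0^d<\infty .$$
By the AM–GM inequality,
$$q^d+d\,q_0^{d+1}/q\ \ge\ (d+1)\,q_0^d,$$
with equality only where $q=q_0$. Integrating over $(0,1)$ proves the claim. □

Claims 3 and 4 prove the inequality of the theorem. We turn to the equality case.

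**Claim 5.** *If $R$ has the law of $R_0$, then $g_z$ is a translate of $f$ for almost every $z$.*

*Proof of Claim 5.* The monotone function $\mathbb E g_Z^*$ equals the continuous function $e^{-w}$ almost everywhere, and hence everywhere on $(0,\infty)$. So $\pi=\pi_0$, and both (4) and (6) must be equalities.

Equality in (6) gives $\mathbb E[\sigma\mid R]=w'(R)$. Since $\sigma$ and $w'(R)$ have the same finite second moment,
$$\sigma=w'(R)\quad\text{almost surely}. \tag{8}$$

Equality in (4) gives equality in (5) for almost every $z$ and every rational $r$. The gap in (5) is monotone in $r$, so it vanishes for every $r$. Fix such a $z$, for which (8) also holds. Then
$$\int_r^\infty w'(s)s^{d-1}g_z^*(s)\,\mathrm ds=r^{d-1}g_z^*(r)+(d-1)\int_r^\infty s^{d-2}g_z^*(s)\,\mathrm ds .$$
Thus $g_z^*$ is locally absolutely continuous, and $(g_z^*)'=-w'g_z^*$. By normalization, $g_z^*=e^{-w}$.

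We have shown that $g_z$ is a rearrangement of $f$. Write $g_z=e^{-w(\rho)}$, where $\rho(x)=r_z(g_z(x))$. Then $|\{\rho\le r\}|=r^d$ for all $r>0$.

For $0<\eta<1$, the clipping of $\rho$ to $[\eta,1/\eta]$ is a Lipschitz function of $g_z$. By the chain rule and (8), its gradient has dual norm at most one. Letting $\eta\to0$, we see that $\rho$ has a version that is $1$-Lipschitz for $\|\cdot\|$.

The set $\{\rho\le1\}$ is bounded, because its $1$-neighborhood lies in $\{\rho\le2\}$, which has finite volume. So $\rho$ attains its infimum, zero, at some point $c$. Then $\rho(x)\le\|x-c\|$, that is, $g_z(x)\ge f(x-c)$. Both sides are probability densities, so they are equal. □

In the equality case, take $c(Z)=\mathbb E[N\mid Z]$. Then $N-c(Z)$ has density $f$ and is independent of $Z$. The statistic $T(y,z)=y-c(z)$ satisfies (1). Conversely, any mechanism of this form has the spectrum of $\mathcal A_f$, and so has the same overlap volume. □

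Because Theorem 4 allows leakage, it combines with Lemma 3.

**Corollary 1.** *Consider a product of densities, each of which is as in Theorem 4 or is positive log-concave on $\mathbb R$. Every invertible linear image of this product is rigid among leaky additive mechanisms.*

### B. Regular Noise of Any Shape

Against additive competitors we need no symmetry at all. The spectrum determines the smoothness of the noise, and the law of the score then shows that it is log-concave.

**Definition 7 (Regular Noise).** *A positive log-concave $f=e^{-\psi}$ on $\mathbb R^d$ is* regular *if:*

1. *$\sqrt f$ lies in the Sobolev space $H^k$ for an integer $k>d/2+2$;*
2. *$\nabla\psi(X)$ has a locally bounded density on $\mathbb R^d$;*
3. *$\int f(x-t)^{d+1}f(x)^{-d}\,\mathrm dx<\infty$ for all small $t$.*

For example, $f$ is regular if $\psi$ is smooth and strongly convex, with bounded derivatives of every order at least two.

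**Theorem 5 (Rigidity of Regular Noise).** *Let $f$ be regular. If $\theta\mapsto\theta+N$ is $\Delta$-isospectral with $\mathcal A_f$ for some $\Delta>0$, then the law of $N$ is a translate of $f$.*

*Proof.* By Lemma 4, $N$ has an almost everywhere positive density $g$. The affinity $t\mapsto\int\sqrt{g(x)g(x-t)}\,\mathrm dx$ is the characteristic function of the probability measure proportional to $|\widehat{\sqrt g}|^2$. Near zero it agrees with the affinity for $f$, which is of class $C^{2k}$. That measure therefore has finite moments of order $2k$, so $\sqrt g\in H^k$. By Sobolev embedding, we may take $\sqrt g$ to be $C^2$ and to vanish at infinity.

Suppose that $g(x_0)=0$. Then $g(x)=O(|x-x_0|^2)$ near $x_0$. Choose a small $t$ with $g(x_0-t)>0$. The integral $\int g(x-t)^{d+1}g(x)^{-d}\,\mathrm dx$ diverges. This integral is a moment of the likelihood ratio, so we contradict Lemma 1 and condition 3. Hence $\varphi=-\ln g$ is $C^2$ on $\mathbb R^d$.

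Suppose that $\nabla^2\varphi(x_0)$ is singular, and let $B_r$ be the ball of radius $r$ about $x_0$. Its image $\nabla\varphi(B_r)$ has volume $o(r^d)$. Yet $\nabla\varphi(N)$ falls in that image with probability $\Omega(r^d)$. This contradicts Lemma 4 and condition 2.

So the Hessian is nowhere singular. It is positive definite at a minimizer of $\varphi$, and hence everywhere by continuity. Thus $\varphi$ is convex, and Fact 3 completes the proof. □

## VII. Application: Verifying an Implementation

An estimator returns finitely many approximate values of the spectrum. We show that, in principle, these suffice for an approximate conclusion.

For a finite set $\Theta$ of query answers, the *Le Cam distance* between two mechanisms is the infimum of $\eta$ such that each can be post-processed to within total variation $\eta$ of the other, at every $\theta\in\Theta$. We use Le Cam's compactness theorem [15]: every net of mechanisms has a subnet that converges to some mechanism, in this distance, on every finite $\Theta$.

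**Corollary 2 (A Finite Test).** *Let $f$ be as in Theorem 2 or Theorem 3. For every finite $\Theta\subset\mathbb R^d$ and $\eta>0$, there are $\alpha>0$ and a finite list of triples $(\theta,\theta',\varepsilon)$ with the following property. Every mechanism whose spectrum is within $\alpha$ of that of $\mathcal A_f$ on the list has Le Cam distance less than $\eta$ from $\mathcal A_f$ on $\Theta$.*

*For Laplace and Gaussian noise, the list can be chosen with $\|\theta-\theta'\|_\infty\le\Delta$, for any given $\Delta>0$.*

*Proof.* Otherwise, every finite list and every $\alpha$ admit a mechanism that passes the test and has distance at least $\eta$. These mechanisms form a net, ordered by longer lists and smaller $\alpha$. Let $\mathcal M$ be a limit of a subnet.

If two mechanisms have distance $\gamma$ on $\{\theta,\theta'\}$, their values of $\delta_{\theta,\theta'}(\varepsilon)$ differ by at most $(1+e^\varepsilon)\gamma$. So $\mathcal M$ has the spectrum of $\mathcal A_f$ at every allowed triple, and it is a copy of $\mathcal A_f$. But its distance from $\mathcal A_f$ on $\Theta$ is at least $\eta$, a contradiction. □

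The comparison proposed in [1] thus becomes a sound test when it is run on suitable pairs, provided the estimator is accurate on the mechanism being tested. The list may involve answers outside $\Theta$. Our proof gives no explicit bound on its length or on $\alpha$.

## Appendix A
## Proof: Isospectral Mechanisms That Differ

*Proof of Theorem 1.* In a copy of $\mathcal A_f$, the likelihood function of almost every output, restricted to rational $\theta$, is proportional to $f(T-\theta)$. So its set of maximizers is a reflected translate of that of $f$. We use this to tell mechanisms apart.

(a) The set $\Lambda=\{0,1,5\}$ contains one representative of each residue modulo 3. Hence each of the sets
$$\Gamma_\pm=\{a\pm3b:a,b\in\Lambda\}$$
contains one representative of each residue modulo 9. For each sign, the sets $B_k^\pm=9k+\Gamma_\pm+[0,1)$, $k\in\mathbb Z$, partition $\mathbb R$.

Let $g_\pm=c\,e^{-\varepsilon|k|/2}$ on $B_k^\pm$, where $c$ is the common normalizing constant. Each $B_k^\pm$ has diameter 21. So a shift of size at most one changes $k$ by at most two, and both mechanisms are $\varepsilon$-DP.

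The differences $(a-a')\pm3(b-b')$ form the same multiset for both signs, as we see by exchanging $b$ and $b'$. Therefore $|B_k^\pm\cap(B_l^\pm+t)|$ does not depend on the sign. These numbers determine $\int(g_\pm(x)-\lambda g_\pm(x-t))_+\,\mathrm dx$ for all $\lambda$ and $t$. So the mechanisms are isospectral.

The maximizers of $g_\pm$ form the set $\Gamma_\pm+[0,1)$. The successive gaps of $\Gamma_+$ and $\Gamma_-$ are
$$(1,2,1,1,3,7,1,4)\qquad\text{and}\qquad(1,4,7,1,2,1,1,3).$$
These sequences are neither equal nor reverses of each other.

(b) Let $f_\ell(x)=(\ell+2)^{-1}e^{-\mathrm{dist}(x,[0,\ell])}$. For $0<t\le1\le\ell$, the inequality $f_\ell(x)>f_\ell(x-t)$ holds only for $x<t$. There, neither distance depends on $\ell$. Negative shifts are symmetric. So, for $|t|\le1$, the spectrum has the form $F(t,\varepsilon)/(\ell+2)$, with $F$ independent of $\ell$.

Let $Z$ be uniform on $\{1,4\}$, and let $N\sim f_Z$. Since $Z$ is released, the spectrum is the average of the two spectra. As $\frac12(\frac13+\frac16)=\frac14$, this mechanism is $1$-isospectral with $\mathcal A_{f_2}$. Its likelihood functions are maximal on intervals of length 1 or 4, and never 2.

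(c) For uniform noise on $A$, we have $\delta_{0,t}(\varepsilon)=1-|A\cap(A+t)|/|A|$. This is unchanged when $A$ is replaced by $-A$. A triangle is not a translate of its negative. □

## Appendix B
## Proof: Small Shifts Suffice for Laplace and Gaussian Noise

*Proof of the second statement of Theorem 2.* By rescaling, assume that each coordinate has density proportional to $e^{-|x|}$ or $e^{-x^2/2}$. Chaining small shifts shows that the $P_\theta$ are mutually absolutely continuous.

*One dimension.* The proof of Lemma 2 shows that, almost surely, every $h_y$ is monotone on every rational interval $J$ of length at most $\Delta$. By connectedness of $\mathbb R$, either some $h_y$ is constant on $J$, or all the $h_y$ are monotone on $J$ in the same direction.

For Gaussian noise, the second case is impossible, because $h_y(b)-h_y(a)$ is a nonconstant affine function of $y$. So
$$\ln p_\theta=c_J-(y_J-\theta)^2/2\quad\text{on }J.$$
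Overlapping intervals have the same $y_J$, and we take this value as $T$.

For Laplace noise, Lemma 1 shows that $\ln p_\theta$ is almost surely $1$-Lipschitz on $\mathbb Q$. Hence $h_y$ is nonincreasing on $J$ for $y$ to the right of $J$, and nondecreasing for $y$ to its left. So in both cases some $h_y$ is constant on $J$, and
$$\ln p_\theta=c_J-|y_J-\theta|\quad\text{on }J.$$
Thus $\ln p_\theta$ is concave with slopes $\pm1$. It equals $c-|T-\theta|$ for some $T$, unless it equals $\theta$ or $-\theta$ everywhere. These last events are null by Markov's inequality.

The law of $T$ is found as in Lemma 2. The minimizer of $\psi$ is unique, so we can take $b-a\le\Delta$ there.

*Several dimensions.* Fix $\theta$, distinct coordinates $i,j$, and $0<s,t\le\Delta$. The one-dimensional result supplies statistics $X_i,X_j$ as in Lemma 3. Equation (2) holds for all shifts in $[0,s]\times[0,t]$.

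For Gaussian noise, the functions $k_a$, $a\in[0,s]$, are proportional to $e^{ax/2}$. Their span is dense in the Gaussian $L^2$ space, by uniqueness of Laplace transforms.

For Laplace noise, let $\bar x$ be $x$ clipped to $[0,s]$. Then
$$k_a(x)=e^{\bar x/2}e^{-|\bar x-a|/2}.$$
These functions span a dense subspace of the square-integrable functions of $\bar x$. To see this, let $\nu$ be a finite signed measure on $[0,s]$ with $\int e^{-|x-a|/2}\,\nu(\mathrm dx)=0$ for all $a\in[0,s]$. Then $\iint e^{-|x-a|/2}\,\nu(\mathrm dx)\,\nu(\mathrm da)=0$. The kernel has a strictly positive Fourier transform, so $\nu=0$.

In both cases, the ratios $p_{\theta+se_i}/p_\theta$ and $p_{\theta+te_j}/p_\theta$ are independent under $P_\theta$. The same holds for negative shifts. This is all the independence that Claim 2 uses, so that claim holds on every small coordinate rectangle.

Telescoping over rectangles gives, for every $\theta$,
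$$\frac{dP_\theta}{dP_0}=\prod_i\frac{dP_{\theta_ie_i}}{dP_0}=\frac{f(T-\theta)}{f(T)},$$
where $T$ collects the statistics of the $d$ axes through zero.

Write the law of $T$ under $P_0$ as $f(y)\,m(\mathrm dy)$. Since every $P_\theta$ has mass one, $f*m=1$. For Gaussian noise this says that $\mathbb E_0e^{\theta\cdot T}=e^{|\theta|^2/2}$. For Laplace noise, apply the operator $\prod_i(1-\partial_i^2)$, which maps $f$ to the Dirac mass; it follows that $m$ is Lebesgue measure. In both cases $T\sim f$, and (1) holds. □

## Appendix C
## Proof: The Spectrum Determines the Law of the Score

*Proof of Lemma 4.* Let $\zeta$ be the law of $Z$, and let $\mu=\mathrm{Leb}\otimes\zeta$. By Lemma 1, $P_t\to P_0$ in total variation as $t\to0$. So $P_0$ is a total variation limit of averages of $P_t$ over small balls. Each such average is absolutely continuous with respect to $\mu$. Hence $P_0$ has a density $g_z(x)$.

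Chaining small shifts gives $P_t\ll P_0$ for every $t$. Therefore
$$\mu\{g=0\}=\int P_t\{g=0\}\,\mathrm dt=0 .$$

Let $u(x,z)=\sqrt{g_z(x)}$. For small $t$, Lemma 1 and the assumption $\sqrt f\in H^1$ give
$$\|u(\cdot-t,\cdot)-u\|_{L^2(\mu)}=\big\|\sqrt{f(\cdot-t)}-\sqrt f\big\|_2=O(|t|).$$
Plancherel's theorem in $x$ and Fatou's lemma show that $\nabla_xu\in L^2(\mu)$. Dominated convergence then shows that the difference quotients of $u$ converge in $L^2(\mu)$. In particular, $g_z=u(\cdot,z)^2$ lies in $W^{1,1}$ for almost every $z$.

For each $v\in\mathbb R^d$, it follows that
$$\frac2s\Big(\sqrt{dP_{sv}/dP_0}-1\Big)\ \longrightarrow\ v\cdot S\qquad\text{in }L^2(P_0)\text{ as }s\to0 .$$
For $\mathcal A_f$, the same limit is $v\cdot\nabla\psi(X)$. By Lemma 1, the left side has the same law for both mechanisms. So $v\cdot S$ and $v\cdot\nabla\psi(X)$ have the same law for every $v$, and the Cramér–Wold theorem completes the proof. □
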